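# Oblique Norms with Optimal Trade-Off Bounds in Multiple Criteria Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The properly nondominated points of a multiple criteria program are known to be the minimizers of oblique norms. We give a sharp quantitative form of this equivalence for $n\ge2$ criteria, without convexity assumptions. Given $1<M\le L$, we ask that every point with trade-off below $M$ be the unique minimizer of an oblique norm that never returns a point with trade-off above $L$. If total gain is compared with total loss, the worst-case number of facets per orthant needed for this is $\exp(nR(M,L)+O(\log n))$ with an explicit rate $R(M,L)>0$. It is exactly $2^n-2$ for $L=M$. If gains and losses are measured in an $l_p$ norm, $M\ge2$, and $m$ facets per orthant are allowed with $n\le m\le2^n$, then the best $L$ is $Mn/(\log_2(2m/n))^{1/p}$ up to absolute constant factors.

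**Key Words.** Multiple Criteria Programming, Oblique Norms, Properly Nondominated Points, Trade-Off Bounds, Number of Facets.

## 1 Introduction

Minimizing a distance from the utopia point is a standard way of selecting a solution of a multiple criteria program. If the distance comes from a block norm, then each facet of the unit ball in the first orthant contributes one inequality to the scalarized problem. The slopes of these facets also limit the trade-offs that can occur at a solution.

Schandl, Klamroth and Wiecek (2002) singled out the oblique norms among the block norms. They proved that a point is properly nondominated in the sense of Geoffrion (1968) if and only if it uniquely minimizes an oblique norm, and they suggested that the richer structure of these norms gives finer control of trade-offs. Their theorem relates neither the slopes nor the number of the facets to the trade-off bound of the point.

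Quantitative results are available for particular norms and cones. For the modified Tchebycheff norm of Kaliszewski (1987), which has $n$ facets per orthant, trade-off bounds are developed in Kaliszewski (1994) and Kaliszewski and Michalowski (1997). Weidner (2017, Lemma 6) proves inclusions between the corresponding cones and Geoffrion's trade-off cones. They allow points with Geoffrion constant $M\ge1$ to be generated while a constant of $nM+n-2$ is guaranteed. Neussel and Stein (2026) bound the parameter of a weighted norm that approximates points with a given trade-off bound. Characterizations by more general scalarizing functions can be found in Zamani and Soleimani-damaneh (2019) and Günther et al. (2024). We are not aware of earlier results on what can be achieved by arbitrary oblique norms with a given number of facets.

We study this question in the following form. All points with trade-off below $M>1$ are to be generated, using only oblique norms that have at most $m$ facets per orthant and whose minimizers always have trade-off at most $L$. Gains and losses are measured in an $l_p$ norm. Our results concern the worst case over all programs with $n\ge2$ criteria.

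- For $p=1$ and $1<M\le L$, the least $m$ equals $\exp(nR(M,L))$ up to factors polynomial in $n$. The rate $R(M,L)$ is given by an entropy formula. For $L=M$ the least $m$ is $2^n-2$.
- For $p=1$ and $2n\le m\le2^n$, the least $L$ satisfies
$$\frac{(L-1)^2}{L}\asymp\frac{n}{\log_2(2m/n)}\cdot\frac{(M-1)^2}{M},$$
where $\asymp$ means equality up to absolute constant factors. For $m=n$ the least $L$ is $1+(n-1)(M-1)$.
- For $1\le p\le\infty$, $M\ge2$ and $n\le m\le2^n$, the least $L$ satisfies $L\asymp Mn/(\log_2(2m/n))^{1/p}$.
- For unrestricted $m$, we find the infimum of $L$ exactly for every $p$. In Geoffrion's case $p=\infty$ it is $(n-1)M+n-2$, and the modified Tchebycheff norm attains it.

Section 2 fixes the problem and the notation. In Section 3 we express the trade-off bound of an oblique norm through its facet normals. Section 4 contains the constructions and Section 5 the matching lower bounds. They are combined into the main theorems in Section 6, and Section 7 concludes.

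## 2 Problem Formulation

Throughout, $n\ge2$, $1\le p\le\infty$ and $1/p+1/q=1$, where $1/\infty=0$. For $u,w\in\mathbb R^n$ we use the following notation.

- $u\leqq w$ is the componentwise order. The sets $\mathbb R^n_{\geqq}$ and $\mathbb R^n_>$ are the closed and the open first orthant.
- $u^+$ and $u^-$ are the componentwise positive and negative parts, so that $u=u^+-u^-$ and $|u|=u^++u^-$.
- $[n]=\{1,\dots,n\}$. For $J\subseteq[n]$, $\mathbf 1_J$ is the indicator vector of $J$, and $\mathbf 1=\mathbf 1_{[n]}$.
- $u_J$ agrees with $u$ on $J$ and vanishes elsewhere, and $u_{-i}=u_{[n]\setminus\{i\}}$.
- $c$ and $C$ denote positive absolute constants whose values may change between statements.

We consider the program
$$\min\ \big(f_1(x),\dots,f_n(x)\big)\quad\text{s.t. }x\in S$$
with set of criterion vectors $Z=f(S)$. As in Schandl et al. (2002), $Z$ is closed and the utopia point is moved to the origin. We therefore identify programs with nonempty closed sets $Z\subseteq\mathbb R^n_>$.

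A move from $\bar z$ to $z$ gains $(z-\bar z)^-$ and loses $(z-\bar z)^+$.

**Definition 2.1** The *trade-off* of $\bar z\in Z$ is
$$T_p(\bar z,Z)=\inf\{M\ge0:\ \|(z-\bar z)^-\|_p\le M\|(z-\bar z)^+\|_p\ \text{ for all }z\in Z\},$$
where $\inf\varnothing=\infty$.

The number $T_\infty$ is the best constant in Geoffrion's definition, while $T_1$ compares total gain with total loss. Since all norms on $\mathbb R^n$ are equivalent, for every $p$ the properly nondominated points are those with $T_p(\bar z,Z)<\infty$.

A norm $\gamma$ with a polyhedral unit ball is *oblique* (Schandl et al., 2002) if $\gamma(z)=\gamma(|z|)$ for all $z$ and no two distinct points of its unit sphere in $\mathbb R^n_{\geqq}$ are comparable under $\leqq$.

**Definition 2.2** The *size* of an oblique norm $\gamma$ is the number of facets of its unit ball that lie in $\mathbb R^n_{\geqq}$. Its *guarantee* $\tau_p(\gamma)$ is the supremum of $T_p(\bar z,Z)$ over all programs $Z$ and all minimizers $\bar z$ of $\gamma$ on $Z$.

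**Definition 2.3** Let $M>1$ and $L\ge1$. We denote by $m_p(n,M,L)$ the least $m$ with the following property, or $\infty$ if there is none. For every program $Z$ and every $\bar z\in Z$ with $T_p(\bar z,Z)<M$, there is an oblique norm of size at most $m$ and guarantee at most $L$ whose unique minimizer on $Z$ is $\bar z$. We also put
$$\Lambda_p(n,m,M)=\inf\{L\ge1:\ m_p(n,M,L)\le m\}.$$

The norm in Definition 2.3 may depend on $Z$ and $\bar z$ in an arbitrary way. Whenever $n\le m\le2^n$ we write
$$\ell=\log_2(2m/n),$$
so that $1\le\ell\le n$ and $m=2^{\ell-1}n$. We also use the function $\varphi(x)=(x-1)^2/x$, which is increasing on $[1,\infty)$.

## 3 Oblique Norms and Their Guarantees

The first lemma restates the algebraic description of oblique norms given by Schandl et al. (2002).

**Lemma 3.1** Let $\gamma$ be an oblique norm. Let $A(\gamma)$ be the set of normals $a$ of its facets in $\mathbb R^n_{\geqq}$, scaled so that $\langle a,z\rangle=1$ on the facet. Then $A(\gamma)\subseteq\mathbb R^n_>$ and
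$$\gamma(z)=\max_{a\in A(\gamma)}\langle a,|z|\rangle .$$
Conversely, for every finite nonempty $A\subseteq\mathbb R^n_>$, the function $\gamma(z)=\max_{a\in A}\langle a,|z|\rangle$ is an oblique norm with $A(\gamma)\subseteq A$.

*Proof.* By Lemma 3.9 of Schandl et al. (2002), no facet normal of an oblique norm has a zero component. The set of normals is invariant under sign changes. A facet with a positive normal $a$ lies in $\mathbb R^n_{\geqq}$, since otherwise one of its points $z$ would satisfy $\gamma(z)\ge\langle a,|z|\rangle>1$. By symmetry, every facet lies in the orthant of its normal. It lies in no other orthant, because a facet cannot be contained in a hyperplane through the origin. This proves the first part.

The function in the second part is a norm that depends only on $|z|$ and is strictly increasing on $\mathbb R^n_{\geqq}$. Its unit ball is defined by the sign changes of the vectors in $A$, so all facet normals are among these. □

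If $z,\bar z\in\mathbb R^n_>$ and $a\in A(\gamma)$ attains $\gamma(z)$, then $\langle a,z-\bar z\rangle\ge\gamma(z)-\gamma(\bar z)$. Hence
$$\gamma(z)\ge\gamma(\bar z)\quad\Longrightarrow\quad\langle a,z-\bar z\rangle\ge0\ \text{ for some }a\in A(\gamma).\tag{1}$$

For $a\in\mathbb R^n_>$ and finite $A\subseteq\mathbb R^n_>$ put
$$\tau_p(a)=\max_{i\in[n]}\frac{\|a_{-i}\|_q}{a_i},\qquad\tau_p(A)=\max_{a\in A}\tau_p(a).$$
The first maximum is attained at a smallest component of $a$, and it does not change when $a$ is scaled. In particular, $\tau_1(a)=\max_ia_i/\min_ia_i$.

**Lemma 3.2** Every oblique norm satisfies $\tau_p(\gamma)=\tau_p(A(\gamma))$.

*Proof.* Let $\bar z$ minimize $\gamma$ on $Z$, let $z\in Z$, and suppose that $u=z-\bar z$ has $u^-\ne0$. Take $a$ from (1), and let $i$ minimize $a_i$ among the indices with $u_i<0$. Then
$$a_i\|u^-\|_p\le\langle a,u^-\rangle\le\langle a,u^+\rangle\le\|a_{-i}\|_q\|u^+\|_p .$$
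Thus $\tau_p(\gamma)\le\tau_p(A(\gamma))$.

Conversely, fix $a\in A(\gamma)$ and $i\in[n]$. A point $\bar z$ in the relative interior of the facet of $a$ is positive, and $\gamma=\langle a,\cdot\rangle$ near $\bar z$. Choose $w\geqq0$ with $w_i=0$, $\|w\|_p=1$ and $\langle a,w\rangle=\|a_{-i}\|_q$. The vector $u=w-(\|a_{-i}\|_q/a_i)\mathbf 1_{\{i\}}$ is orthogonal to $a$. For small $\varepsilon>0$, the point $\bar z$ therefore minimizes $\gamma$ on $Z=\{\bar z,\bar z+\varepsilon u\}$, and $T_p(\bar z,Z)=\|a_{-i}\|_q/a_i$. □

**Definition 3.3** Let
$$K_p(M)=\{u\in\mathbb R^n\setminus\{0\}:\ \|u^-\|_p\le M\|u^+\|_p\}.$$
We say that $a$ *serves* $u$ if $\langle a,u\rangle\ge0$. A finite set $A\subseteq\mathbb R^n_>$ is a *$(p,M)$-cover* if every $u\in K_p(M)$ is served by an element of $A$.

Every $u\in K_p(M)$ has a positive component. The elements of a cover may be scaled independently by positive factors. For $r\in\mathbb R^n_>$ we define
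$$\gamma_{A,r}(z)=\max_{a\in A}\frac{\langle a,|z|\rangle}{\langle a,r\rangle}.\tag{2}$$
By Lemmas 3.1 and 3.2, this is an oblique norm of size at most $|A|$ and guarantee at most $\tau_p(A)$.

**Lemma 3.4** Let $M>1$.

(i) If $A$ is a $(p,M)$-cover and $T_p(\bar z,Z)<M$, then $\bar z$ uniquely minimizes $\gamma_{A,\bar z}$ on $Z$.

(ii) $m_p(n,M,L)$ is the least cardinality of a $(p,M)$-cover $A$ with $\tau_p(A)\le L$, and is infinite if there is no such cover.

*Proof.* (i) Choose $M'$ with $T_p(\bar z,Z)<M'<M$. Let $z\in Z\setminus\{\bar z\}$ and $u=z-\bar z$. Then $u^+\ne0$, and $u'=(M'/M)u^+-u^-$ belongs to $K_p(M)$. If $a\in A$ serves $u'$, then $\langle a,u\rangle>\langle a,u'\rangle\ge0$. Hence $\gamma_{A,\bar z}(z)>1=\gamma_{A,\bar z}(\bar z)$.

(ii) By (i), every such cover has at least $m_p(n,M,L)$ elements. Now let $m=m_p(n,M,L)$ be finite. For $1<M'<M$ consider the program
$$Z=\{\mathbf 1+u:\ u\in K_p(M')\cup\{0\},\ \|u\|_\infty\le\tfrac12\}.$$
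Since $T_p(\mathbf 1,Z)\le M'$, the point $\mathbf 1$ minimizes an oblique norm $\gamma$ of size at most $m$ and guarantee at most $L$. By (1), $A(\gamma)$ is a $(p,M')$-cover. By Lemma 3.2, after scaling and repeating elements it is an $m$-tuple in
$$\{a\geqq0:\ \|a\|_1=1,\ \|a_{-i}\|_q\le La_i\text{ for all }i\}.$$
This set is compact and consists of positive vectors. Let $M'\uparrow M$ along a sequence for which the tuples converge. Every $u\in K_p(M)$ is the limit of the vectors $u^+-(M'/M)u^-\in K_p(M')$. The limit tuple is therefore a $(p,M)$-cover with $\tau_p\le L$. □

## 4 Construction of Oblique Norms

By Lemma 3.4 it suffices to construct covers. We begin with covers that have the smallest possible guarantee or the smallest possible size. Put
$$L_1^*(n,M)=M,\qquad L_p^*(n,M)=\big((n-1)M^q+n-2\big)^{1/q}\quad(1<p\le\infty).$$

**Lemma 4.1** Let $M>1$ and $A_t=\{\mathbf 1+t\mathbf 1_{\{i\}}:i\in[n]\}$.

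(i) The set $\{\mathbf 1+(M-1)\mathbf 1_J:\varnothing\ne J\subsetneq[n]\}$ is a $(1,M)$-cover with $\tau_1=M$.

(ii) For $t=(n-1)(M-1)$, $A_t$ is a $(1,M)$-cover with $\tau_1=1+t$. For $t=(n-1)M-1$, it is an $(\infty,M)$-cover with $\tau_\infty=L^*_\infty(n,M)$.

(iii) If $1<p<\infty$ and $L>L_p^*(n,M)$, there is a $(p,M)$-cover with $\tau_p\le L$.

*Proof.* Let $u\in K_p(M)$ and $J=\{i:u_i>0\}$. If $J=[n]$, then $\langle a,u\rangle>0$ for every positive $a$; in (iii) we then take $a=\mathbf 1$. So assume $1\le|J|\le n-1$. The values of $\tau_p$ in (i) and (ii) follow from the definition.

(i) We have $\langle\mathbf 1+(M-1)\mathbf 1_J,u\rangle=M\|u^+\|_1-\|u^-\|_1\ge0$.

(ii) Let $u_i$ be a largest component of $u$ and $a=\mathbf 1+t\mathbf 1_{\{i\}}$. For $p=1$,
$$\langle a,u\rangle\ge-(M-1)\|u^+\|_1+\frac{t}{n-1}\|u^+\|_1=0 .$$
For $p=\infty$, we have $\langle a,u\rangle\ge(1+t)u_i-(n-1)Mu_i=0$.

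(iii) Put $\beta=L^q-n+2$, so that $\beta>(n-1)M^q$. Choose $w\geqq0$ supported on $J$ with $\|w\|_q=1$ and $\langle w,u\rangle=\|u^+\|_p$. Let $a_i=\max\{1,\beta^{1/q}w_i\}$. Then
$$\langle a,u\rangle\ge\beta^{1/q}\|u^+\|_p-(n-1)^{1/q}\|u^-\|_p>0 .$$
The convex function $x\mapsto\sum_i\max\{1,\beta x_i\}$ is at most $\beta+n-1$ on the standard simplex. As $\min_ia_i=1$, it follows that $\tau_p(a)^q=\|a\|_q^q-1\le L^q$. The open halfspaces $\{u:\langle a,u\rangle>0\}$ with $\tau_p(a)\le L$ thus cover the compact set $\{u\in K_p(M):\|u\|_2=1\}$. Finitely many of them suffice. □

The norms (2) obtained from $A_t$ are the modified Tchebycheff norms of Kaliszewski (1987). To make use of additional facets, we replace single criteria by blocks of criteria. Kochol (1994) uses a block decomposition in a similar way to approximate the Euclidean ball.

**Lemma 4.2** For $M>1$ and $n\le m\le2^n$ there is a $(p,M)$-cover $A$ with $|A|\le m$ and $\tau_p(A)\le42Mn/\ell^{1/p}$.

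*Proof.* Every $u\in K_p(M)$ satisfies
$$\langle\mathbf 1,u\rangle\ge-\|u^-\|_1\ge-Mn^{1/q}\|u^+\|_p.\tag{3}$$
The right-hand side is at least $-Mn\max_iu_i$. Hence $A_{Mn}$ is a cover, and $\tau_p(A_{Mn})\le2Mn$. This settles the case $\ell<4$.

Let $\ell\ge4$ and $k=\lfloor(\ell-1)/3\rfloor$, so that $k\ge\ell/7$. Partition $[n]$ into $b=\lceil n/k\rceil\le2n/k$ blocks of size at most $k$. For a block $B$ define a set $W_B$ of vectors supported in $B$ as follows. If $q=\infty$, it consists of all such $0$–$1$ vectors. If $q<\infty$, it consists of the vectors with components $(j_i/k)^{1/q}$, where the $j_i$ are nonnegative integers with sum at most $2k$.

In both cases $|W_B|\le8^k$, since $\binom{3k}{k}\le8^k$, and $\|w\|_q\le2$ for $w\in W_B$. Moreover, every nonnegative $l_q$ unit vector supported in $B$ can be rounded up to an element of $W_B$ with the same support. Put
$$t=Mn^{1/q}b^{1/p},\qquad A=\{\mathbf 1+tw:\ w\in W_B\text{ for some block }B\}.$$
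Then $|A|\le8^kn\le m$ and $\tau_p(A)\le n^{1/q}+2t\le3t\le42Mn/\ell^{1/p}$.

Given $u\in K_p(M)$, some block satisfies $\|u_B^+\|_p\ge b^{-1/p}\|u^+\|_p$. Take a nonnegative $l_q$ unit vector that is supported in the support of $u_B^+$ and has scalar product $\|u_B^+\|_p$ with $u$. Rounding it up gives $w\in W_B$ with $\langle w,u\rangle\ge\|u_B^+\|_p$. By (3), $\mathbf 1+tw$ serves $u$. □

For $p=1$ and $M$ close to $1$, Lemma 4.2 is far from optimal. The next constructions use the $\varepsilon$-net theorem, which Naszódi (2019) applied to the approximation of convex bodies by polytopes. We need the following special case.

**Lemma 4.3** (Haussler and Welzl, 1987; Komlós et al., 1992) There is an absolute constant $C_1$ with the following property. For every finitely supported probability measure on $\mathbb R^h$ and $0<\varepsilon\le1/3$, some set of at most $C_1h\varepsilon^{-1}\ln(1/\varepsilon)$ points of the support meets every closed halfspace of measure at least $\varepsilon$.

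The next lemma is a form of known results on random sign polytopes, see Litvak et al. (2005) and Mendelson (2019). We include a proof that covers the range of parameters we need.

**Lemma 4.4** There is an absolute constant $c_0\in(0,1]$ with the following property. For every integer $h\ge1$ and real $\lambda\ge2$, there is $W\subseteq[-1,1]^h$ with $|W|\le2^{\lambda-1}h$ and
$$\max_{w\in W}\langle w,u\rangle\ge c_0\min\{1,\sqrt{\lambda/h}\}\,\|u\|_1\qquad\text{for all }u\in\mathbb R^h .$$

*Proof.* Fix $\lambda_0\ge10$ with $2^{\lambda_0/2}\ge6C_1$. The $h\times h$ matrix with entries $\cos(2\pi jk/h)+\sin(2\pi jk/h)$ has orthogonal rows of length $\sqrt h$. Its rows and their negatives, divided by $\sqrt2$, form a set of $2h$ vectors in $[-1,1]^h$ with
$$\max_w\langle w,u\rangle\ge\|u\|_2/\sqrt2\ge\|u\|_1/\sqrt{2h}.$$
This suffices for $\lambda\le\lambda_0$.

For $\lambda>\lambda_0$ let $k=\min\{h,\lfloor\lambda/10\rfloor\}$, so that $k\ge\min\{h,\lambda/20\}$. Partition $[h]$ into $k$ groups $G$ of size at most $2h/k$. Let $\sigma$ be uniform on $\{-1,1\}^h$. The variables $\langle\sigma,u_G\rangle$ are independent and symmetric, with second moments $\|u_G\|_2^2$ and fourth moments at most $3\|u_G\|_2^4$. By the Paley–Zygmund inequality, each of them is at least $\|u_G\|_2/2$ with probability at least $3/32$. Therefore
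$$\Pr\Big(\langle\sigma,u\rangle\ge\sqrt{k/(8h)}\,\|u\|_1\Big)\ge16^{-k}.$$
Lemma 4.3 gives a set of sign vectors that meets all these halfspaces. Its cardinality is at most $3C_1h\,32^k\le3C_1h\,2^{\lambda/2}\le2^{\lambda-1}h$. □

**Lemma 4.5** For $M>1$ and $2n\le m\le2^n$ there is a $(1,M)$-cover $A$ with $|A|\le m$ and $\varphi(\tau_1(A))\le C\varphi(M)\,n/\ell$.

*Proof.* Let $\delta=M-1$. If $\delta>c_0/2$, then $\varphi(M)\ge(c_0/3)^2M$. The claim then follows from Lemma 4.2 and $\varphi(x)\le x$.

Assume $\delta\le c_0/2$, so that $\delta^2\le2\varphi(M)$. Put
$$h=\min\Big\{n,\Big\lfloor\frac{c_0^2\ell}{4\delta^2}\Big\rfloor\Big\},\qquad\rho=c_0\min\{1,\sqrt{\ell/h}\},\qquad\theta=\frac{2\delta}{\rho}.$$
Then $h\ge1$ and $\theta\le1$. Partition $[n]$ into $b=\lceil n/h\rceil$ blocks of size at most $h$. For each block $B$, take a set $W_B$ from Lemma 4.4 in dimension $|B|$ with $\lambda=\ell\ge2$, and extend its vectors by zero. Let
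$$A=\{b^{-1}\mathbf 1+\mathbf 1_B+\theta w:\ B\text{ a block},\ w\in W_B\}.$$
These vectors are positive, and $|A|\le2^{\ell-1}n=m$.

Let $u\in K_1(M)$, so that $\langle\mathbf 1,u\rangle\ge-\delta\|u\|_1$. For each block choose $w\in W_B$ with $\langle w,u\rangle\ge\rho\|u_B\|_1$. The scalar products of $u$ with the corresponding $b$ elements of $A$ add up to at least
$$2\langle\mathbf 1,u\rangle+\theta\rho\|u\|_1\ge0 .$$
Hence one of these elements serves $u$.

If $h=n$, all components of vectors in $A$ lie in $[2-\theta,2+\theta]$. Since $\ell\le n$, we get
$$\varphi(\tau_1(A))\le4\theta^2=16\delta^2n/(c_0^2\ell).$$
If $h<n$, then $h\ge c_0^2\ell/(8\delta^2)$ and all components lie in $[b^{-1},b^{-1}+2]$. In this case
$$\varphi(\tau_1(A))\le\tau_1(A)-1\le2b\le4n/h\le32\delta^2n/(c_0^2\ell).\qquad\square$$

The last construction attains the exact exponential rate. Let $H(x)=-x\ln x-(1-x)\ln(1-x)$, and for $\alpha,s,t\in[0,1]$ put
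$$I(\alpha,s,t)=H\big(\alpha s+(1-\alpha)t\big)-\alpha H(s)-(1-\alpha)H(t).$$
This is the mutual information of binary random variables $X,Y$ with $\Pr(X=1)=\alpha$, $\Pr(Y=1\mid X=1)=s$ and $\Pr(Y=1\mid X=0)=t$.

**Definition 4.6** For $1<M\le L$ let
$$F=\big\{(s,t)\in[0,1]^2:\ 1+(L-1)s\ge M\big(1+(L-1)t\big)\big\},$$
$$g(\alpha)=\min_{(s,t)\in F}I(\alpha,s,t),\qquad R(M,L)=\max_{0\le\alpha\le1}g(\alpha).$$

The set $F$ is compact and contains $(1,0)$. The function $g$ is continuous, and it is concave as a minimum of concave functions. It vanishes at $0$ and $1$. It is positive in between, because $s>t$ on $F$ and $H$ is strictly concave. Thus $0<R(M,L)\le\ln2$.

The arguments involving $R$ follow the pattern of the covering and converse proofs of rate-distortion theory. We use the elementary properties of entropy and the estimate
$$\frac{\exp(NH(i/N))}{N+1}\le\binom Ni\le\exp(NH(i/N)),\tag{4}$$
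see Cover and Thomas (2006).

**Lemma 4.7** For $1<M\le L$ there is a $(1,M)$-cover $A$ with $\tau_1(A)\le L$ and $|A|\le Cn^{10}\exp(nR(M,L))$.

*Proof.* Write $R=R(M,L)$. Choose a cardinality uniformly from $\{0,\dots,n\}$, and then a uniform set $Q\subseteq[n]$ of this cardinality. The vector $a^Q=\mathbf 1+(L-1)\mathbf 1_Q$ satisfies $\tau_1(a^Q)\le L$. We claim that it serves any fixed $u\in K_1(M)$ with probability at least
$$\varepsilon=\frac{\exp(-nR)}{31n^8}.$$
Since $\ln(1/\varepsilon)\le Cn$, the lemma then follows from Lemma 4.3.

Let $J=\{i:u_i>0\}$ and $k=|J|$. We may assume $1\le k\le n-1$. Choose $(s,t)\in F$ with $I(k/n,s,t)\le R$, and put $i=\lceil sk\rceil$ and $j=\lfloor t(n-k)\rfloor$.

Arrange $J$ in a cycle. Each orbit of $i$-element subsets under cyclic shifts has at most $k$ members. The sum of $u$ over a member, averaged over the orbit, is $(i/k)\|u^+\|_1$. Hence at least a fraction $1/k$ of the $i$-element subsets of $J$ have $u$-sum at least $s\|u^+\|_1$. In the same way, at least a fraction $1/(n-k)$ of the $j$-element subsets of $[n]\setminus J$ have $u$-sum at least $-t\|u^-\|_1$. The union $Q$ of two such subsets satisfies
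$$\langle a^Q,u\rangle\ge\big(1+(L-1)s\big)\|u^+\|_1-\big(1+(L-1)t\big)\|u^-\|_1\ge0 .$$
By (4), the probability of serving $u$ is therefore at least
$$\frac{\binom ki\binom{n-k}j}{n^2(n+1)\binom n{i+j}}\ge\frac{\exp(-D)}{n^4(n+1)},$$
where
$$D=nH\Big(\frac{i+j}n\Big)-kH\Big(\frac ik\Big)-(n-k)H\Big(\frac j{n-k}\Big).$$

It remains to account for the rounding. For $d=|x-y|>0$, concavity gives $|H(x)-H(y)|\le H(d)\le d(1+\ln(1/d))$. The last expression is increasing on $(0,1]$. So $NH(x/N)$ changes by at most $1+\ln N$ when $x$ changes by at most $1$. The numbers $i$, $j$ and $i+j$ differ by at most $1$ from $sk$, $t(n-k)$ and $sk+t(n-k)$, respectively. Thus $D\le nR+3+3\ln n$. Since $(n+1)\exp(3)\le31n$, the claim follows. □

## 5 Lower Bounds for Oblique Norms

We now show that the constructions cannot be substantially improved. The first lemma is the counterpart of Lemma 4.1.

**Lemma 5.1** Let $M>1$ and let $A$ be a $(p,M)$-cover.

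(i) $A$ spans $\mathbb R^n$.

(ii) $\tau_p(A)\ge L_p^*(n,M)$.

(iii) If $p=1$ and $\tau_1(A)=M$, then $|A|\ge2^n-2$.

(iv) If $p=1$ and $|A|=n$, then $\tau_1(A)\ge1+(n-1)(M-1)$.

*Proof.* If $\|u^-\|_p<M\|u^+\|_p$, then $u-\varepsilon\mathbf 1\in K_p(M)$ for small $\varepsilon>0$. Consequently,
$$\|u^-\|_p<M\|u^+\|_p\quad\Longrightarrow\quad\langle a,u\rangle>0\ \text{ for some }a\in A.\tag{5}$$

(i) For $u\ne0$, one of $u$ and $-u$ satisfies the hypothesis of (5). So $u$ is not orthogonal to $A$.

(ii) Let $a\in A$ serve $\mathbf 1_{\{n\}}-M(n-1)^{-1/p}\mathbf 1_{[n-1]}\in K_p(M)$, and let $a_i$ be the least of $a_1,\dots,a_{n-1}$. Then $a_n\ge M(n-1)^{1/q}a_i$. Hence $\|a_{-i}\|_q\ge L_p^*(n,M)\,a_i$.

(iii) Scale the elements of $A$ so that they lie in $[1,M]^n$. For $\varnothing\ne Q\subsetneq[n]$ let
$$u^Q=\frac{1}{|Q|}\mathbf 1_Q-\frac{M}{n-|Q|}\mathbf 1_{[n]\setminus Q}\in K_1(M).\tag{6}$$
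The only vector in $[1,M]^n$ that serves $u^Q$ is $\mathbf 1+(M-1)\mathbf 1_Q$.

(iv) By (i), $A=\{a^1,\dots,a^n\}$ is a basis. Let $u^1,\dots,u^n$ be the dual basis. Applying (5) to $-u^k$ shows that $\|(u^k)^+\|_1\ge M\|(u^k)^-\|_1$. In particular $\langle\mathbf 1,u^k\rangle>0$, and we scale $a^k$ so that $\langle\mathbf 1,u^k\rangle=1$. Then
$$\sum_ka^k=\mathbf 1,\qquad\|(u^k)^+\|_1-1=\|(u^k)^-\|_1\le\frac1{M-1}.$$
Let $\mu_k$ and $\nu_k$ be the least and the greatest component of $a^k$. Put $\mu=\sum_k\mu_k$ and $\nu=\sum_k\nu_k$. Summing the inequalities
$$1=\langle a^k,u^k\rangle\le\nu_k+\frac{\nu_k-\mu_k}{M-1}$$
gives $n(M-1)\le M\nu-\mu$.

At a coordinate where $a^k$ is greatest, the identity $\sum_ja^j=\mathbf 1$ yields $\nu_k+\mu-\mu_k\le1$. Summing over $k$ gives $\nu+(n-1)\mu\le n$. The two estimates together imply $\nu\ge(1+(n-1)(M-1))\mu$. Since $\nu\le\tau_1(A)\mu$, the claim follows. □

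The vectors (6) also give the lower bound that matches Lemma 4.7.

**Lemma 5.2** Let $1<M\le L$. Every $(1,M)$-cover $A$ with $\tau_1(A)\le L$ satisfies
$$|A|\ge\frac{\exp(nR(M,L))}{4(n+1)}.$$

*Proof.* Fix $1\le k\le n-1$ and put $\alpha=k/n$. After scaling, each $a\in A$ has the form $\mathbf 1+(L-1)d$ with $d\in[0,1]^n$. Let $\mathcal Q_a$ be the family of $k$-element sets $Q$ for which $a$ serves $u^Q$, and suppose it is nonempty.

Choose $Q\in\mathcal Q_a$ and $U\in[n]$ uniformly and independently. Let $X$ be the indicator of the event $U\in Q$. Given $Q$ and $U$, let $Y$ equal $1$ with probability $d_U$ and $0$ otherwise. Then $\Pr(X=1)=\alpha$, and
$$s:=\Pr(Y=1\mid X=1)=\mathbb E\,\frac1k\sum_{i\in Q}d_i,\qquad t:=\Pr(Y=1\mid X=0)=\mathbb E\,\frac1{n-k}\sum_{i\notin Q}d_i .$$
Averaging the inequalities $\langle a,u^Q\rangle\ge0$ shows that $(s,t)\in F$.

Let $\mathcal H$ denote Shannon entropy. Subadditivity gives
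$$\ln|\mathcal Q_a|\le\sum_{i=1}^nH\big(\Pr(i\in Q)\big)=n\,\mathcal H(X\mid U).$$
Since $X$ and $Y$ are independent given $U$,
$$\mathcal H(X\mid U)=\mathcal H(X\mid U,Y)\le\mathcal H(X\mid Y)=H(\alpha)-I(\alpha,s,t)\le H(\alpha)-g(\alpha).$$
Every $k$-element set belongs to some $\mathcal Q_a$. With (4) we obtain
$$|A|\ge\frac{\exp(ng(k/n))}{n+1}.$$

Let $\alpha^*\in(0,1)$ maximize $g$. If $\alpha^*\ge1/2$, take $k=\lfloor n\alpha^*\rfloor$, which lies between $1$ and $n-1$. Concavity and $g(0)=0$ give
$$g(k/n)\ge\frac{k}{n\alpha^*}\,g(\alpha^*)\ge\Big(1-\frac2n\Big)R(M,L).$$
If $\alpha^*<1/2$, the same bound follows with $k=\lceil n\alpha^*\rceil$ from $g(1)=0$. As $R(M,L)\le\ln2$, we have $ng(k/n)\ge nR(M,L)-\ln4$ in both cases. □

The polynomial factors in Lemmas 4.7 and 5.2 matter when there are few facets. To treat this range, and to treat general $p$, we use a result from discrepancy theory.

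**Lemma 5.3** (Lovett and Meka, 2015) Let $v^1,\dots,v^N\in\mathbb R^n$, and let $\lambda_1,\dots,\lambda_N\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le n/16$. For every sufficiently small $\varepsilon>0$ there is $y\in[-1,1]^n$ such that $|\langle v^j,y\rangle|\le\lambda_j\|v^j\|_2$ for all $j$, and $|y_i|\ge1-\varepsilon$ for at least $n/2$ indices $i$.

**Corollary 5.4** Let $n\le m\le2^n$, and let $V\subseteq\mathbb R^n$ have at most $m$ elements. Then there is $y\in[-1,1]^n$ with
$$\|y^+\|_1=\|y^-\|_1\ge n/4,\qquad|\langle v,y\rangle|\le8\sqrt\ell\,\|v\|_2\quad\text{for all }v\in V .$$

*Proof.* For $n<32$, take $\lfloor n/2\rfloor$ components equal to $1$, equally many equal to $-1$, and any remaining component equal to $0$. The Cauchy–Schwarz inequality gives the claim.

For $n\ge32$, apply Lemma 5.3 with threshold $8\sqrt\ell$ for the vectors in $V$ and threshold $0$ for $\mathbf 1$. This is possible because
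$$m\exp(-4\ell)+1\le n\exp(-4)+n/32\le n/16 .$$
Letting $\varepsilon\to0$, compactness gives $y$ with $\langle\mathbf 1,y\rangle=0$, $\|y\|_1\ge n/2$ and the required bounds. □

**Lemma 5.5** Let $M>1$, $\delta=\min\{M-1,1\}$ and $n\le m\le2^n$. Let $A$ be a $(p,M)$-cover with $|A|\le m$, and put $L=\tau_p(A)$.

(i) $L\ge c\,\delta^2Mn/\ell^{1/p}$.

(ii) If $p=1$, then $\varphi(L)\ge c\,\varphi(M)\,n/\ell$.

*Proof.* (i) Scale each $a\in A$ so that its least component is $1$. Then $\|a\|_q\le1+L\le2L$. Write $a=a'+a''$, where $a'$ retains the $\lceil\ell\rceil$ largest components of $a$. With $\kappa=4L\ell^{1/p}$, Hölder's inequality gives $\|a'\|_1\le\kappa$. It follows that
$$\|a'\|_1\le\sqrt{\kappa\|a\|_1},\qquad\|a''\|_\infty\le\kappa/\ell,\qquad\|a''\|_2^2\le\kappa\|a\|_1/\ell .$$
Apply Corollary 5.4 to the vectors $a''$. The resulting $y$ satisfies
$$|\langle a,y\rangle|\le9\sqrt{\kappa\|a\|_1}\qquad\text{for all }a\in A.\tag{7}$$
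Changing the sign of $y$ if necessary, we may assume $\|y^-\|_p\le\|y^+\|_p$.

Let $v=y-(\delta/12)\mathbf 1$. Since $\|y^+\|_p\ge n^{1/p}/4$, we have
$$\|v^-\|_p\le(1+\delta/3)\|y^+\|_p,\qquad\|v^+\|_p\ge(1-\delta/3)\|y^+\|_p .$$
As $\delta\le1$, this implies $v\in K_p(1+\delta)$. Therefore
$$u=v^+-\frac M{1+\delta}v^-$$
belongs to $K_p(M)$, and $u\leqq v$. Let $a\in A$ serve $u$. From $v^+\leqq\mathbf 1\leqq a$ and $y^-\leqq v^-$ we obtain
$$\|a\|_1\ge\langle a,v^+\rangle\ge\frac M2\langle a,v^-\rangle\ge\frac{Mn}8 .$$
On the other hand, $\langle a,v\rangle\ge0$ and (7) give $(\delta/12)\|a\|_1\le9\sqrt{\kappa\|a\|_1}$. Hence
$$4L\ell^{1/p}=\kappa\ge\frac{\delta^2\|a\|_1}{108^2}\ge\frac{\delta^2Mn}{8\cdot108^2}.$$

(ii) If $M\ge2$, then $L\ge2$ by Lemma 5.1 (ii). Thus $\varphi(L)\ge L/4$ and $\varphi(M)\le M$, and the claim follows from (i).

Let $M<2$. This time scale each $a\in A$ so that $\|a\|_1=n$. If $x$ is its least component, then $(a_i-x)(Lx-a_i)\ge0$ for all $i$. Summing over $i$ yields
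$$\|a-\mathbf 1\|_2^2\le n(1-x)(Lx-1)\le n\varphi(L)/4 .$$
Apply Corollary 5.4 to the vectors $a-\mathbf 1$. Since $\langle\mathbf 1,y\rangle=0$, we get $\langle a,y\rangle\le4\sqrt{\ell n\varphi(L)}$ for all $a\in A$.

The vector $u=y-(\delta/8)\mathbf 1$ satisfies $\|u^+\|_1\ge n/8$ and
$$\|u^-\|_1=\|u^+\|_1+\delta n/8\le M\|u^+\|_1 .$$
It is therefore served by some $a\in A$, which gives $\delta n/8\le4\sqrt{\ell n\varphi(L)}$. As $\varphi(M)\le\delta^2$, we conclude that $\varphi(L)\ge\varphi(M)n/(1024\,\ell)$. □

## 6 Generating Nondominated Points with Bounded Trade-Offs

Lemma 3.4 translates the results on covers into results on scalarizations, and we use it in each of the following proofs. We first determine which guarantees are attainable and settle the extreme sizes.

**Theorem 6.1** Let $n\ge2$, $M>1$ and $1\le p\le\infty$.

(i) $m_p(n,M,L)$ is infinite for $L<L_p^*(n,M)$ and finite for $L>L_p^*(n,M)$. It is always at least $n$.

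(ii) $m_\infty(n,M,L)=n$ for all $L\ge(n-1)M+n-2$.

(iii) $m_1(n,M,M)=2^n-2$ and $\Lambda_1(n,n,M)=1+(n-1)(M-1)$.

*Proof.* The upper bounds are given by Lemma 4.1 and the lower bounds by Lemma 5.1. □

Thus no oblique norm has a better worst-case guarantee for Geoffrion's constant than the modified Tchebycheff norm. For total gains and losses the situation is different. The modified Tchebycheff norm is optimal among norms of size $n$, but larger norms remove the dependence of the guarantee on $n$. The next theorem determines how large they must be.

**Theorem 6.2** For all $n\ge2$ and $1<M\le L$,
$$\frac{\exp(nR(M,L))}{4(n+1)}\le m_1(n,M,L)\le Cn^{10}\exp(nR(M,L)),$$
where $R(M,L)>0$ is given in Definition 4.6. In particular, $\ln m_1(n,M,L)=nR(M,L)+O(\ln n)$ uniformly in $M$ and $L$.

*Proof.* Combine Lemmas 4.7 and 5.2. □

As an example, let $L=2M$ and $M\to\infty$. The set $F$ converges to $[\frac12,1]\times\{0\}$ in the Hausdorff metric. Since $I$ is uniformly continuous and $I(\alpha,s,0)$ is nondecreasing in $s$,
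$$R(M,2M)\longrightarrow\max_{0\le\alpha\le1}\big(H(\alpha/2)-\alpha\ln2\big)=\ln\tfrac54 .$$
For large $M$, accepting a factor of two in the trade-off bound thus lowers the base of the exponential from $2$ to about $5/4$.

We now prescribe the size and ask for the best guarantee.

**Theorem 6.3** There are absolute constants $c,C>0$ such that the following holds for all $n\ge2$, $M>1$ and $n\le m\le2^n$.

(i) For $1\le p\le\infty$,
$$c\,\min\{M-1,1\}^2\,\frac{Mn}{(\log_2(2m/n))^{1/p}}\le\Lambda_p(n,m,M)\le42\,\frac{Mn}{(\log_2(2m/n))^{1/p}} .$$
For $M\ge2$ the two bounds agree up to an absolute factor.

(ii) If $m\ge2n$, then $\Lambda=\Lambda_1(n,m,M)$ satisfies
$$c\,\frac n{\log_2(2m/n)}\,\frac{(M-1)^2}M\le\frac{(\Lambda-1)^2}\Lambda\le C\,\frac n{\log_2(2m/n)}\,\frac{(M-1)^2}M .$$

*Proof.* The upper bounds are Lemmas 4.2 and 4.5, and the lower bounds are Lemma 5.5. In (ii) we also use that $\varphi$ is continuous and increasing. □

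Part (ii) does not extend to $m=n$. For $M-1\le n^{-1/2}$ it shows that $\Lambda_1(n,2n,M)-1$ is of order $\sqrt n\,(M-1)$, whereas $\Lambda_1(n,n,M)-1=(n-1)(M-1)$. In this range, doubling the size improves the excess $L-1$ of the modified Tchebycheff norm by a factor of order $\sqrt n$.

In all upper bounds, the cover $A$ is chosen independently of the program. Only the vector $r$ in (2) has to be varied, and for every $Z$ we have
$$\{z\in Z:T_p(z,Z)<M\}\ \subseteq\ \bigcup_{r\in\mathbb R^n_>}\operatorname*{argmin}_{z\in Z}\gamma_{A,r}(z)\ \subseteq\ \{z\in Z:T_p(z,Z)\le\tau_p(A)\}.$$
Each point of the set on the left is obtained as a unique minimizer. The lower bounds hold even when the facet normals are adapted to the program and to the point.

For $p=1$, the equivalence between proper nondominance and scalarization holds separately at each trade-off level.

**Corollary 6.4** Let $M>1$ and $\bar z\in Z$. Then the following are equivalent.

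(i) $T_1(\bar z,Z)<M$.

(ii) $\bar z$ uniquely minimizes on $Z$ an oblique norm $\gamma$ of size at most $2^n-2$ with $a_i<Ma_j$ for all $a\in A(\gamma)$ and all $i,j$.

(iii) $\bar z$ minimizes on $Z$ an oblique norm $\gamma$ with $a_i<Ma_j$ for all $a\in A(\gamma)$ and all $i,j$.

*Proof.* Assume (i), and choose $M'$ with $\max\{1,T_1(\bar z,Z)\}<M'<M$. Lemmas 4.1 (i) and 3.4 (i), applied with $M'$, give (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 3.2. □

Taking the union over all $M$ recovers Theorems 5.4 and 5.5 and Corollary 5.6 of Schandl et al. (2002).

## 7 Conclusions

We have quantified how the control of trade-offs by an oblique norm depends on the number of its facets. For Geoffrion's constant, more than $n$ facets per orthant bring no advantage in the worst case. For $l_p$ trade-offs with $M\ge2$, using $m$ facets with $n\le m\le2^n$ improves the guarantee by a factor of order $(\log_2(2m/n))^{1/p}$. For total gains and losses every guarantee $L\ge M>1$ is attainable, and the number of facets required grows at the exact exponential rate $R(M,L)$.

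The lower bounds concern the description of the unit ball in the objective space. They do not exclude smaller formulations with auxiliary variables. Indeed, let $A$ be the cover of Lemma 4.1 (i) and $u=|z|-\lambda r$. Then $\gamma_{A,r}(z)\le\lambda$ is equivalent to
$$\langle\mathbf 1,u\rangle+\frac{M-1}{M+1}\|u\|_1\le0,$$
which for $z\geqq0$ can be written linearly with $n$ additional variables. The cone defined by this inequality is the one underlying the conic scalarization, see Kasimbeyli (2013).

Two ranges are not determined up to absolute constants as $M\to1$. These are $p=1$ with $n<m<2n$, and $1<p<\infty$. In both, Theorem 6.3 (i) gives the best guarantee up to a factor depending only on $M$.
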